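# On necessary and sufficient conditions in the Law of Large Numbers for Markov-dependent summands without moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolmogorov's necessary and sufficient conditions for the weak Law of Large Numbers are extended from independent summands to additive functionals of Markov chains. No moments are assumed. The first result concerns an arbitrary chain, with no homogeneity or mixing. The law holds if and only if the normalized summands satisfy the conditional form of Kolmogorov's truncation conditions after a telescoping correction by functions of the current state. For each $n$, these functions are given by an explicit backward recursion. The second result shows that Kolmogorov's criterion holds unchanged if each summand is a function of one state and the maximal correlations of neighbouring states are bounded away from one. The third result concerns stationary chains with a Poincaré inequality. There the law holds exactly when the summand differs by a coboundary from a function $g$ with $t\mathsf P(|g|>t)\to0$. If the invariant measure has no atoms, the Poincaré inequality is also necessary for the law, centred at truncated means, to hold for all such $g$.

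**Keywords:** law of large numbers; necessary and sufficient conditions; infinite expectations; inhomogeneous Markov chains; Poincaré inequality.

## 1. Introduction

Consider real random variables $\xi_1,\xi_2,\dots$, their sums $S_n=\xi_1+\dots+\xi_n$, and constants $B_n>0$. The sequence $S_n/B_n$ is called *stable* if $(S_n-b_n)/B_n\overset{\mathsf P}\to0$ for some constants $b_n$. For $B_n=n$ this is the weak Law of Large Numbers (LLN).

For independent summands, Kolmogorov [12, 13] found conditions for stability that are both necessary and sufficient. The dependent case goes back to Markov [16], who introduced his chains in order to extend the LLN. Here most known conditions are only sufficient. Kolmogorov [13] used second moments of conditional expectations. Akhmyarova and Veretennikov [1] gave conditions which need only first moments, or no moments; see also [10, Theorem 2.13]. Recent sufficient conditions for inhomogeneous chains are in [14]. Limit theorems for heavy-tailed summands under a spectral gap and further assumptions are in [11].

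The usual conditions on the tails of the summands are not necessary, even for very simple chains. Let $\zeta_k$ be independent standard Cauchy variables, and put
$$X_k=(\zeta_{k-1},\zeta_k),\qquad \xi_k=\zeta_k-\zeta_{k-1}.\tag{1}$$
Kolmogorov's tail condition fails, yet $S_n/n\overset{\mathsf P}\to0$ because the sum telescopes. We prove that, once the truncation conditions are written in conditional form, telescoping terms are the only obstruction for any Markov chain. This is a converse to Theorem 3 of [1]. From it we derive exact extensions of both of Kolmogorov's criteria, under a maximal correlation bound and a Poincaré inequality respectively.

The closest earlier converse results are the following. Dolgopyat and Sarig [6] characterize tightness of centred sums, up to telescoping terms, for uniformly elliptic inhomogeneous chains and uniformly bounded summands. Gouëzel [9] characterizes convergence in law for sufficiently regular observables of Gibbs–Markov maps. Brown, Rosenthal and Zhou [5] treat stationary ergodic chains and integrable summands. Using characteristic functions, they derive a square-integrable martingale–coboundary decomposition from tightness of $S_n/\sqrt n$. Berkes, Karatzas and Schachermayer [3] give a criterion for the LLN for exchangeable sequences. We know of no earlier criterion of Kolmogorov's type for general Markov chains.

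Correcting summands by a telescoping term is Gordin's idea [8]. His correction is the conditional expectation of the future sum, which need not exist here. We replace it by a barycentre in the Euclidean cone over the real line. Iterated conditional barycentres in spaces of nonpositive curvature were studied by Sturm [19]. Lemmas 1 and 2 below are instances of that theory, and we prove them directly.

Section 2 contains the statements, with known results labelled as propositions, and Section 3 contains the proofs. The sufficiency arguments are standard truncation. The new content is necessity.

## 2. Main results

We write $\mathsf D$ for variance and $\|\cdot\|$ for the $L_2$ norm, and put
$$q(y)=y^2\wedge1,\qquad h(y)=y\,1(|y|\le1),\qquad \delta(\zeta)=\inf_{c\in\mathbb R}\mathsf Eq(\zeta-c).$$
Thus $S_n/B_n$ is stable if and only if $\delta(S_n/B_n)\to0$. The function $\sqrt q$ is subadditive, and $q(ay)\le a^2q(y)$ for $a\ge1$.

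**Definition 1.** The summands are *Markov-dependent* if $\xi_k=f_k(X_{k-1},X_k)$, where the $f_k$ are measurable real functions and $(X_k,\,k\ge0)$ is a Markov chain. The state spaces are arbitrary measurable spaces, and $P_k(x,dy)$ is the transition kernel from time $k-1$ to time $k$.

In Theorems 1 and 2 the state $X_0$ is nonrandom. This loses no generality in Theorem 1, since $(X_0,X_1)$ can be taken as the first state. In Theorem 2 the summands do not involve $X_0$.

### 2.1. Theorem 1

We first recall the criterion for independent summands and the known sufficient condition for dependent ones.

**Proposition 1** (Kolmogorov [12]; see also [7]). *Let the $\xi_k$ be independent, with medians $m_k$. Then $S_n/B_n$ is stable if and only if*
$$L_n:=\sum_{k=1}^n\mathsf Eq\Big(\frac{\xi_k-m_k}{B_n}\Big)\to0.\tag{2}$$

**Proposition 2** ([1, Theorem 3]; cf. [10]). *If*
$$\sum_{k=1}^n\mathsf Eq(\xi_k/n)\to0\quad\text{and}\quad\sum_{k=1}^n\mathsf E\big(h(\xi_k/n)\mid\xi_1,\dots,\xi_{k-1}\big)\overset{\mathsf P}\to0,$$
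*then $S_n/n\overset{\mathsf P}\to0$.*

In the notation of [1], the first sum equals $2\int_0^1\psi_n(y)\,dy$.

**Definition 2.** A *corrector* is a family of measurable real functions $u_{nk}(x)$, $0\le k\le n$, with $u_{nn}=0$. The corrected summands are
$$\eta_{nk}=\xi_k/B_n+u_{nk}(X_k)-u_{n,k-1}(X_{k-1}).$$
Their sum is $S_n/B_n-u_{n0}$, where $u_{n0}=u_{n0}(X_0)$ is a constant. Put
$$Q_n=\sum_{k=1}^n\mathsf E(q(\eta_{nk})|X_{k-1}),\qquad A_n=\sum_{k=1}^n\mathsf E(h(\eta_{nk})|X_{k-1}),$$
and let $A_n^*$ be the sum of the absolute values of the terms of $A_n$.

The next definition gives a substitute for the expectation which needs no moments. Let
$$\kappa(y)=\cos(|y|\wedge\pi).$$

**Definition 3.** Let $(W,Y)$ be a random pair with values in $[0,1]\times\mathbb R$, and let $\Phi(c)=\mathsf EW\kappa(Y-c)$. If $\sup\Phi>0$, the *barycentre* $\operatorname{bar}(W,Y)$ is the pair $(w,u)$, where $w=\max\Phi$ and $u$ is the point of maximum. Otherwise it is $(0,0)$.

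Lemma 1 shows that the point of maximum exists and is unique. For $W=1$ it is Andrews' sine estimate of location [2].

Define functions $w_{nk},u_{nk}$ backwards from $(w_{nn},u_{nn})=(1,0)$ by
$$\big(w_{n,k-1}(x),u_{n,k-1}(x)\big)=\operatorname{bar}\Big(w_{nk}(X'),\ \frac{f_k(x,X')}{B_n}+u_{nk}(X')\Big),\qquad X'\sim P_k(x,\cdot).\tag{3}$$
We call these $u_{nk}$ the *canonical corrector*, and write $w_{n0}=w_{n0}(X_0)$.

**Theorem 1.** *For arbitrary Markov-dependent summands and any $B_n>0$, the following are equivalent.*

*(a) $S_n/B_n$ is stable.*

*(b) For some corrector, $Q_n\overset{\mathsf P}\to0$ and $A_n\overset{\mathsf P}\to0$.*

*(c) For the canonical corrector, $Q_n+A_n^*\overset{\mathsf P}\to0$.*

*(d) $w_{n0}\to1$.*

*Moreover, for each $n$ every corrector satisfies*
$$\mathsf Eq(S_n/B_n-u_{n0})\le8\,\mathsf E\big((Q_n+|A_n|)\wedge1\big),\tag{4}$$
*and the canonical corrector satisfies*
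$$\mathsf E\big((Q_n+A_n^*)\wedge1\big)\le36(1-w_{n0})\le72\,\delta(S_n/B_n).\tag{5}$$

The constants are absolute, so the theorem also holds for triangular arrays.

It is essential that $u_{nk}$ depends on the current state only. If it could depend on the whole past, the entire sum could be postponed to the last step, and (b) would merely restate (a). The dependence on one state is what leads to the explicit criteria below.

With $\cos$ in place of $\kappa$, recursion (3) would compute the modulus and argument of the conditional characteristic function of the future sum. That argument is defined only modulo $2\pi$. The function $\kappa$ removes this ambiguity.

### 2.2. Theorem 2

Let $\rho_k$ be the maximal correlation of $X_{k-1}$ and $X_k$, that is, the supremum of the correlations between square-integrable functions of these two states. In this subsection we assume
$$\xi_k=f_k(X_k),\qquad\rho:=\sup_k\rho_k<1.\tag{6}$$
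The bound on $\rho$ holds, for example, if the one-step Markov–Dobrushin ergodic coefficients are bounded away from zero; see [18]. For summands with second moments the following is known.

**Proposition 3** (Peligrad [17]). *Under (6), if all $\mathsf E\xi_k^2<\infty$, then*
$$\frac{1-\rho}{1+\rho}\sum_{k=1}^n\mathsf D\xi_k\le\mathsf DS_n\le\frac{1+\rho}{1-\rho}\sum_{k=1}^n\mathsf D\xi_k.$$

**Theorem 2.** *Assume (6), and let $m_k$ be medians of $\xi_k$. Then $S_n/B_n$ is stable if and only if Kolmogorov's condition (2) holds. More precisely, with $C_\rho$ depending only on $\rho$,*
$$\delta(S_n/B_n)\le\frac{2L_n}{1-\rho},\qquad\text{and}\qquad L_n\le C_\rho\,\delta(S_n/B_n)\ \text{ whenever }\ \delta(S_n/B_n)\le\tfrac18.\tag{7}$$

Thus such summands obey the LLN exactly when independent summands with the same distributions do. Example (1) shows that the bound on $\rho$ cannot be replaced even by independence of $X_{k-2}$ and $X_k$.

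The three-series theorem carries over as well.

**Corollary 1.** *Under (6), convergence of $\sum\xi_k$ in probability and almost sure convergence are each equivalent to convergence of the three series*
$$\sum\mathsf P(|\xi_k|>1),\qquad\sum\mathsf Dh(\xi_k),\qquad\sum\mathsf Eh(\xi_k).$$

### 2.3. Theorem 3

For identically distributed summands put $\mu_n=\mathsf E\xi_11(|\xi_1|\le n)$.

**Proposition 4** (Kolmogorov [13]). *For independent, identically distributed summands, $S_n/n$ is stable if and only if $t\mathsf P(|\xi_1|>t)\to0$ as $t\to\infty$. In that case $S_n/n-\mu_n\overset{\mathsf P}\to0$.*

Now let the chain be stationary, with kernel $P$ and invariant probability $\nu$. Write $\nabla u(x,y)=u(y)-u(x)$; such a function is called a *coboundary*. Inside $\mathsf E$, $\mathsf P$ and $\|\cdot\|$, functions of two variables are evaluated at $(X_0,X_1)$, and functions of one variable at $X_0$.

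The *Poincaré inequality* requires that, for some $K<\infty$,
$$\mathsf Dv(X_0)\le K\,\mathsf E(\nabla v)^2\quad\text{for all bounded measurable }v.\tag{8}$$
It holds if some power of $P$ has norm less than one on the centred functions in $L_2(\nu)$. In particular, it holds for sliding blocks of an i.i.d. sequence, as in (1). Neither reversibility nor aperiodicity is required.

**Theorem 3.** *Let the chain be stationary.*

*1. Assume (8). Let $\xi_k=f(X_{k-1},X_k)$ and $0<p<2$. Then $S_n/n^{1/p}$ is stable if and only if there is a measurable function $u$ such that $g=f+\nabla u$ satisfies*
$$t^p\,\mathsf P(|g|>t)\to0,\qquad t\to\infty.\tag{9}$$
*In that case one may take $b_n=n\,\mathsf Eg1(|g|\le n^{1/p})$.*

*2. Assume that $\nu$ has no atoms and that (8) fails for every $K$. Then there is a measurable $f\ge0$ such that the summands $\xi_k=f(X_k)$ satisfy $t\mathsf P(\xi_1>t)\to0$, but $S_n/n-\mu_n$ does not tend to zero in probability.*

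In part 1 a single function $u$ serves for all $n$. Together, the two parts show that a stationary chain with atomless $\nu$ obeys Kolmogorov's law $S_n/n-\mu_n\overset{\mathsf P}\to0$, for every function satisfying his tail condition, if and only if (8) holds.

Geometric ergodicity is not enough. Let a chain at $0$ choose $m\ge0$ with probability proportional to $e^{-m^2}$, pass through $m$ states reserved for this $m$, and return to $0$. This chain is geometrically ergodic, but the indicators of these groups of $m$ states violate (8) as $m\to\infty$. Adding an i.i.d. uniform coordinate makes $\nu$ atomless.

For reversible chains the function $u$ can be eliminated.

**Corollary 2.** *Let the chain be stationary and reversible and satisfy (8). Let $\xi_k=f(X_k)$ and $0<p<2$. Then $S_n/n^{1/p}$ is stable if and only if $t^p\mathsf P(|\xi_1+\xi_2|>t)\to0$.*

## 3. Proofs

### 3.1. Proof of Theorem 1

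**0.** Let $\mathcal C$ be the set of pairs $z=(r,y)\in[0,1]\times\mathbb R$, with all pairs $(0,y)$ identified to a single vertex. For $z=(r,y)$ and $z'=(r',y')$ put
$$\langle z,z'\rangle=rr'\kappa(y-y'),\qquad d^2(z,z')=r^2+r'^2-2\langle z,z'\rangle.$$
This is the standard metric of the Euclidean cone over $\mathbb R$ [4, Chapter I.5]. If $|y-y'|<\pi$, then $d$ is the length of the straight segment between the points with these polar coordinates. Otherwise $d=r+r'$ is the length of the path through the vertex. The shifts $z+s:=(r,y+s)$ are isometries and commute with $\operatorname{bar}$.

We use three bounds on $d=d(z,z')$:
$$(r-r')^2\le d^2;\qquad q(y-y')\le6d^2\ \text{ if }r'\ge\tfrac12;\qquad d^2\le4q(y-y')\ \text{ if }r=r'=1.\tag{10}$$
The first and third are immediate. For the second, put $\theta=|y-y'|\wedge1$. Then
$$d^2\ge|r-r'e^{i\theta}|^2\ge r'^2\sin^2\theta\ge\tfrac23r'^2\theta^2.$$

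The function $\kappa$ is continuously differentiable. Put $\sigma(y)=-\kappa'(y)=\sin y\cdot1(|y|\le\pi)$. Then $\sigma^2\le q$ and $|h-\sigma|\le q$.

**1.** We first establish the properties of the barycentre.

**Lemma 1.** *For each random pair $Z=(W,Y)$, the barycentre $\operatorname{bar}Z=(w,u)$ is well defined, and*
$$\mathsf E\langle Z,z\rangle\le\langle\operatorname{bar}Z,z\rangle\quad\text{for all }z\in\mathcal C,\tag{11}$$
*with equality at $z=\operatorname{bar}Z$. If $w>0$, then $\mathsf EW\sigma(Y-u)=0$. For two random pairs on the same probability space,*
$$d(\operatorname{bar}Z,\operatorname{bar}Z')\le\mathsf Ed(Z,Z').\tag{12}$$

*Proof.* If $\sup\Phi\le0$, then (11) and its equality case are clear. Suppose $\sup\Phi>0$. The function $\Phi$ is continuously differentiable and tends to $-\mathsf EW\le0$ at infinity. Hence it attains its maximum $w$ at some $u$, and $\Phi'(u)=\mathsf EW\sigma(Y-u)=0$.

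For $|t|\le\pi$ and all $y$,
$$\kappa(y-t)\le\kappa(y)\cos t+\sigma(y)\sin t.$$
Indeed, if $|y|\le\pi$, the right side is $\cos(y-t)$, and $\kappa\le\cos$. If $|y|>\pi$, the right side is $\kappa(\pi-|t|)$, and $|y-t|\ge\pi-|t|$.

For $|t|>\pi$ we have $\kappa(y-t)\le-\kappa(y)$, because $|y|+|y-t|\ge\pi$.

Substitute $y=Y-u$, multiply by $W$ and take expectations. In both cases we get
$$\Phi(u+t)\le w\kappa(t).$$
This proves (11), with equality at $z=(w,u)$, and the uniqueness of $u$.

To prove (12), let $a=\operatorname{bar}Z=(w,u)$, $a'=\operatorname{bar}Z'=(w',u')$ and $G(z)=\langle z,a\rangle-\langle z,a'\rangle$. By (11),
$$d^2(a,a')\le\mathsf E\big(G(Z)-G(Z')\big).$$
The gradient of $G$ in polar coordinates at $(r,y)$ has length $|we^{i\theta}-w'e^{i\theta'}|$, where $\theta,\theta'$ are the points of $[-\pi,\pi]$ nearest to $y-u$ and $y-u'$. Since $|\theta-\theta'|\le|u-u'|$, we have $\cos(\theta-\theta')\ge\kappa(u-u')$. So this length is at most $d(a,a')$. Integrating along the paths described in step 0 gives $G(z)-G(z')\le d(a,a')\,d(z,z')$, and (12) follows. QED

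The functions in (3) are measurable. Indeed, $w$ is the positive part of the supremum of $\Phi$ over the rationals. When $w>0$, we have $u\le s$ exactly when the supremum over rationals $c\le s$ equals $w$.

**2.** Fix $n$ and omit it from the notation. Write $T_k=S_k/B_n$, and let $\mathsf E_k$ denote conditional expectation given $X_0,\dots,X_k$. For the functions (3), put
$$W_k=w_k(X_k),\qquad Z_k=\big(W_k,\ T_k+u_k(X_k)\big),\qquad\Delta_k=d^2(Z_k,Z_{k-1}).$$
Then $Z_n=(1,T_n)$, and the second coordinates of $Z_k$ and $Z_{k-1}$ differ by $\eta_k$.

**Lemma 2.** *For any initial distribution and any $c\in\mathbb R$,*
$$\sum_{k=1}^n\mathsf E\Delta_k=1-\mathsf EW_0^2,\qquad\sum_{k=1}^n\mathsf E\Delta_k+\mathsf Ed^2\big(Z_0,(1,c)\big)\le4\,\mathsf Eq(T_n-c).\tag{13}$$

*Proof.* By the Markov property, and because shifts commute with $\operatorname{bar}$, the point $Z_{k-1}$ is the barycentre of the conditional law of $Z_k$ given $X_0,\dots,X_{k-1}$. The equality case of (11) gives
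$$\mathsf E_{k-1}\Delta_k=\mathsf E_{k-1}W_k^2-W_{k-1}^2.$$
For $z=(1,c)$, inequality (11) then gives
$$\mathsf E_{k-1}d^2(Z_k,z)\ge\mathsf E_{k-1}W_k^2+1-2\langle Z_{k-1},z\rangle=\mathsf E_{k-1}\Delta_k+d^2(Z_{k-1},z).$$
Take expectations in both relations, sum over $k$, and use the third bound in (10). QED

When $X_0$ is nonrandom, the left side of the inequality in (13) is at least $1-w_0^2+(1-w_0)^2=2(1-w_0)$. Therefore
$$1-w_0\le2\delta(T_n),\qquad\sum_{k=1}^n\mathsf E\Delta_k\le2(1-w_0).\tag{14}$$

**3.** We prove (5). Since $\kappa\le1$, we have $W_{k-1}\le\mathsf E_{k-1}W_k$. Thus $1-W_k$ is a nonnegative supermartingale, and
$$\mathsf P\big(\min_kW_k<\tfrac12\big)\le2(1-w_0).$$

On the event $\{W_{k-1}\ge\frac12\}$, (10) gives $q(\eta_k)\le6\Delta_k$, and Lemma 1 gives $\mathsf E_{k-1}W_k\sigma(\eta_k)=0$. Hence, on this event,
$$|\mathsf E_{k-1}\sigma(\eta_k)|=\frac{|\mathsf E_{k-1}(W_k-W_{k-1})\sigma(\eta_k)|}{W_{k-1}}\le2\sqrt6\,\mathsf E_{k-1}\Delta_k\le5\,\mathsf E_{k-1}\Delta_k.$$
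Using $|h-\sigma|\le q$, we obtain on the same event
$$\mathsf E_{k-1}q(\eta_k)+|\mathsf E_{k-1}h(\eta_k)|\le17\,\mathsf E_{k-1}\Delta_k.$$
Consequently,
$$\mathsf E\big((Q_n+A_n^*)\wedge1\big)\le2(1-w_0)+17\sum_k\mathsf E\Delta_k,$$
and (14) yields (5).

**4.** We prove (4). Take any corrector, and put
$$\alpha=\mathsf E(Q_n\wedge1),\qquad I_k=1\Big(\sum_{j\le k}\mathsf E_{j-1}q(\eta_j)\le1\Big).$$
The $I_k$ are predictable, and $\sum_k\mathsf EI_kq(\eta_k)\le\alpha$. So the martingale sum
$$M=\sum_kI_k\big(h(\eta_k)-\mathsf E_{k-1}h(\eta_k)\big)$$
satisfies $\mathsf EM^2\le\alpha$.

Each of the events $\{Q_n>1\}$ and $\bigcup_k\{I_k=1,\ |\eta_k|>1\}$ has probability at most $\alpha$. Outside their union, $T_n-u_0-A_n=M$. Thus $\mathsf Eq(T_n-u_0-A_n)\le3\alpha$, and
$$\mathsf Eq(T_n-u_0)\le6\alpha+2\mathsf Eq(A_n).$$
This gives (4).

Finally, (5) gives (a)$\Rightarrow$(d)$\Rightarrow$(c), the implication (c)$\Rightarrow$(b) is obvious, and (4) gives (b)$\Rightarrow$(a). QED

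### 3.2. Proof of Theorem 2

**1.** Put $\zeta_k=h((\xi_k-m_k)/B_n)$. Outside an event of probability at most $L_n$, we have $T_n-\sum_km_k/B_n=\sum_k\zeta_k$. By the upper bound in Proposition 3, $\mathsf D\sum_k\zeta_k\le\frac{1+\rho}{1-\rho}L_n$. This proves the first inequality in (7).

**2.** For the converse we need a truncated form of a variance inequality.

**Lemma 3.** *Suppose that real random variables $U,V$ satisfy $\mathsf D\varphi(U)\le K\,\mathsf E(\varphi(U)-\varphi(V))^2$ for all bounded Borel $\varphi$. Then, for every median $m$ of $U$,*
$$\mathsf Eq(U-m)\le8K\,\mathsf Eq(U-V).$$

*Proof.* Let $\varphi(y)$ be the point of $[-1,1]$ nearest to $y-m$. Zero is a median of $\varphi(U)$. The Cauchy–Schwarz inequality, applied to the positive and negative parts of $\varphi(U)$, gives $(\mathsf E\varphi(U))^2\le\frac12\mathsf E\varphi(U)^2$. Hence
$$\mathsf Eq(U-m)=\mathsf E\varphi(U)^2\le2\,\mathsf D\varphi(U).$$
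It remains to note that $(\varphi(U)-\varphi(V))^2\le4q(U-V)$. QED

Taking $V$ constant and $K=1$, we obtain $\mathsf Eq(U-m)\le8\delta(U)$ for every $U$.

If square-integrable $U,V$ have correlation at most $\rho$, then
$$\mathsf E(U-V)^2\ge\mathsf DU+\mathsf DV-2\rho\sqrt{\mathsf DU\,\mathsf DV}\ge(1-\rho^2)\mathsf DU.$$
So under (6), Lemma 3 applies with $K=(1-\rho^2)^{-1}$ to any functions of two neighbouring states, in either order.

**3.** Let $\delta(T_n)\le\frac18$, and take the canonical corrector. By (14), $\mathsf EW_{k-1}\ge w_0\ge\frac34$. Since $W_{k-1}$ and $W_k$ are functions of neighbouring states,
$$\mathsf P(W_{k-1}<\tfrac12)\le16\,\mathsf DW_{k-1}\le16K\,\mathsf E(W_k-W_{k-1})^2\le16K\,\mathsf E\Delta_k.$$
Together with (10), this gives
$$\mathsf Eq(\eta_k)\le(6+16K)\,\mathsf E\Delta_k.\tag{15}$$

**4.** Write $\eta_k=U_k-u_{k-1}(X_{k-1})$, where $U_k=\xi_k/B_n+u_k(X_k)$ is a function of $X_k$. By Lemma 3, both $\delta(U_k)$ and $\delta(u_{k-1}(X_{k-1}))$ are at most $8K\mathsf Eq(\eta_k)$. Also $u_n=0$, and
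$$\delta(\xi_k/B_n)\le2\delta(U_k)+2\delta(u_k(X_k)).$$
By (14) and (15),
$$L_n\le8\sum_k\delta(\xi_k/B_n)\le256K\sum_k\mathsf Eq(\eta_k)\le1024K(6+16K)\,\delta(T_n).$$
This is the second inequality in (7). QED

**Proof of Corollary 1.** Suppose the first two series converge. Put
$$\zeta_k=h(\xi_k)-\mathsf Eh(\xi_k),\qquad v_k=\sum_{j>k}\mathsf E(\zeta_j|X_k).$$
The Markov property gives $\|\mathsf E(\zeta_j|X_k)\|\le\rho^{j-k}\|\zeta_j\|$. Hence $\sum\|v_k\|^2<\infty$, and $v_k\to0$ a.s. The variables $\zeta_k+v_k-v_{k-1}$ are martingale differences with summable variances, so $\sum\zeta_k$ converges a.s. By the Borel–Cantelli lemma, so does $\sum(\xi_k-\mathsf Eh(\xi_k))$. Thus, given the first two series, either mode of convergence of $\sum\xi_k$ is equivalent to convergence of the third.

It remains to deduce convergence of the first two series from convergence in probability. For some $l$ we have $\delta(S_n-S_l)\le\frac18$ for all $n>l$. Apply (7) with $B_n=1$ and with the first $l$ summands replaced by zero. This gives $\sum\mathsf Eq(\xi_k-m_k)<\infty$. Moreover $m_k\to0$. When $|m_k|\le\frac12$, both $\mathsf P(|\xi_k|>1)$ and $\mathsf E(h(\xi_k)-m_k)^2$ are at most $4\mathsf Eq(\xi_k-m_k)$. QED

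### 3.3. Proof of Theorem 3

Steps 1–4 prove part 1, with $B_n=n^{1/p}$. Steps 5–6 prove part 2.

**1. Sufficiency.** By (8), for centred $v\in L_2(\nu)$,
$$\int v\,(v-Pv)\,d\nu=\tfrac12\|\nabla v\|^2\ge\frac{\|v\|^2}{2K}.$$
By the Lax–Milgram lemma, $I-P$ has an inverse of norm at most $2K$ on the centred functions.

Given a centred square-integrable $\zeta(x,y)$, solve $(v-Pv)(x)=\int\zeta(x,y)P(x,dy)$. Then $\|v\|\le2K\|\zeta\|$, and the variables $(\zeta+\nabla v)(X_{k-1},X_k)$ are martingale differences. Hence
$$\Big\|\sum_{k=1}^n\zeta(X_{k-1},X_k)\Big\|\le(1+8K)\sqrt n\,\|\zeta\|.\tag{16}$$

Under (9),
$$n\,\mathsf Eq(g/B_n)=\int_0^12y\,n\mathsf P(|g|>yB_n)\,dy\to0,$$
because the integrand tends to zero and is bounded by $Cy^{1-p}$. So, with probability tending to one, $|g(X_{k-1},X_k)|\le B_n$ for all $k\le n$. Applying (16) to $\zeta=h(g/B_n)-\mathsf Eh(g/B_n)$ proves the assertion for the sums of $g$, with the stated $b_n$. These sums differ from $S_n$ by $u(X_n)-u(X_0)$, which is bounded in probability.

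**2. The centring can be taken linear.** Now suppose that $(S_n-b_n)/B_n\overset{\mathsf P}\to0$, and put $S_0=b_0=0$. Since $B_n\uparrow\infty$ and $B_{2n}/B_n$ is constant,
$$\alpha_n:=\max_{m\le2n}\mathsf Eq\big((S_m-b_m)/B_n\big)\to0.$$
The variable $S_{m+l}-S_m$ has the law of $S_l$. By subadditivity of $\sqrt q$, for large $n$ and $m+l\le2n$,
$$|b_{m+l}-b_m-b_l|\le\lambda_n:=3\sqrt{\alpha_n}\,B_n.$$

Put $\beta_n=b_n/n$ and $e_m=b_m-m\beta_n$, so that $e_n=0$. Choose $m\le n$ with the largest $|e_m|$. Then $|e_{2m}|\ge2|e_m|-\lambda_n$. Also $|e_{2m}|\le|e_m|+\lambda_n$: this is clear if $2m\le n$, and otherwise follows by writing $2m=n+(2m-n)$. Hence $|e_m|\le2\lambda_n$, and so
$$\varepsilon_n:=\max_{m\le n}\mathsf Eq\big((S_m-m\beta_n)/B_n\big)\to0.$$

Furthermore, $|\beta_{2n}-\beta_n|\le\lambda_n/(2n)=o(n^{1/p-1})$. Thus $|\beta_{2^j}|=O\big(j\max(1,2^{j(1/p-1)})\big)$. Since $p<2$,
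$$n(\beta_n/B_n)^2\to0\quad\text{along }n=2^j.\tag{17}$$

**3. A corrector independent of time.** Fix $n$, and put $\phi=(f-\beta_n)/B_n$ and $z^{(0)}=(1,0)$. Let $z^{(m)}(x)\in\mathcal C$ be the result of $m$ steps of recursion (3), with $\phi$ in place of $f_k/B_n$. Lemma 2 with $c=0$, together with stationarity, gives for every $m\le n$
$$\sum_{l=1}^m\mathsf Ed^2\big(z^{(l)}(X_0),\,z^{(l-1)}(X_1)+\phi\big)+\mathsf Ed^2\big(z^{(m)}(X_0),z^{(0)}\big)\le4\varepsilon_n.\tag{18}$$

We now average over time. Let $\bar z(x)=(\bar w(x),\bar u(x))$ be the barycentre of $z^{(1)}(x),\dots,z^{(n)}(x)$ with equal weights. Let $\tilde z(x)$ be the barycentre of $z^{(0)},\dots,z^{(n-1)}(x)$. By (12),
$$d\big(\bar z(X_0),\tilde z(X_1)+\phi\big)\le\frac1n\sum_{l=1}^nd\big(z^{(l)}(X_0),z^{(l-1)}(X_1)+\phi\big).$$
The two lists differ in one entry, so (12) also gives
$$d(\bar z(x),\tilde z(x))\le\frac1n\,d\big(z^{(n)}(x),z^{(0)}\big).$$
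Put $\Delta=d^2(\bar z(X_0),\bar z(X_1)+\phi)$. By (18) and the Cauchy–Schwarz inequality,
$$\mathsf E\Delta\le\Big(2\sqrt{\varepsilon_n/n}+2\sqrt{\varepsilon_n}/n\Big)^2\le16\varepsilon_n/n.$$

Likewise, (12) and (18) give $1-\mathsf E\bar w\le\mathsf Ed(\bar z,z^{(0)})\le2\sqrt{\varepsilon_n}$. So $\mathsf E\bar w\ge\frac34$ for large $n$. Then (8) and (10) yield
$$\mathsf P(\bar w<\tfrac12)\le16\,\mathsf D\bar w\le16K\,\mathsf E\Delta,$$
and therefore
$$\mathsf Eq(\phi+\nabla\bar u)\le(6+16K)\,\mathsf E\Delta=o(1/n).$$

For $n=2^j$, write $t_j=B_n$, $v_j=B_n\bar u$ and $g_j=f+\nabla v_j$. In view of (17), we have proved
$$2^j\,\mathsf Eq(g_j/t_j)\to0.\tag{19}$$

**4. A corrector independent of $n$.** Adding constants to the $v_j$ successively, we may assume that each $r_j=v_{j+1}-v_j$ has median zero under $\nu$. We have $\nabla r_j=g_{j+1}-g_j$ and $t_{j+1}=2^{1/p}t_j$. By (8), Lemma 3 applies to $r_j(X_0)/t_j$ and $r_j(X_1)/t_j$. With (19) it gives
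$$c_j:=2^j\,\mathsf Eq(r_j/t_j)\le8K\,2^j\,\mathsf Eq(\nabla r_j/t_j)\to0.$$

Split $r_j=r_j'+r_j''$, where $r_j'=r_j1(|r_j|\le t_j)$. Then
$$\nu(r_j''\ne0)\le c_j2^{-j},\qquad\|r_j'\|\le\sqrt{c_j}\,2^{j(1/p-1/2)}.$$
Define
$$u=v_0+\sum_{j\ge0}r_j''.$$
By the Borel–Cantelli lemma, the sum has finitely many nonzero terms $\nu$-a.e. Put $u=0$ on the exceptional set. Since
$$u-v_j=\sum_{i\ge j}r_i''-\sum_{i<j}r_i',$$
and $p<2$, we obtain
$$2^j\,\mathsf Eq\Big(\frac{u-v_j}{t_j}\Big)\le\sum_{i\ge j}c_i2^{j-i}+\Big(\sum_{i<j}\sqrt{c_i}\,2^{-(j-i)(1/p-1/2)}\Big)^2\to0.$$

Now $g=f+\nabla u=g_j+\nabla(u-v_j)$. Combining the last bound with (19), we get
$$t_j^p\,\mathsf P(|g|>t_j)\le2^j\,\mathsf Eq(g/t_j)\to0.$$
The tail is monotone and $t_{j+1}/t_j$ is constant, so (9) follows. Part 1 is proved.

**5. Failure of (8) gives sets which are entered late.** We use Cheeger's argument, as in [15]. Suppose that for some $\varepsilon>0$,
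$$\mathsf P(X_0\in A,\ X_1\notin A)\ge\varepsilon\nu(A)\quad\text{whenever }\nu(A)\le\tfrac12.$$
Let $\varphi\ge0$ be bounded, with $\nu(\varphi>0)\le\frac12$. Integration over the level sets of $\varphi^2$ gives
$$\varepsilon\|\varphi\|^2\le\mathsf E|\nabla(\varphi^2)|\le2\|\varphi\|\,\|\nabla\varphi\|.$$
Applied to the positive and negative parts of $v$ minus its median, this gives (8) with $K=8/\varepsilon^2$.

So, under the hypothesis of part 2, for every small $\varepsilon>0$ there is a set $A$ with $a=\nu(A)\in(0,\frac12]$ and
$$\mathsf P(X_0\notin A,\ X_1\in A)=\mathsf P(X_0\in A,\ X_1\notin A)<\varepsilon a.$$
Put $n=\lfloor1/(4\varepsilon a)\rfloor$. The chain visits $A$ by time $n$ with probability at most $a+n\varepsilon a\le\frac34$.

Since $\nu$ has no atoms, there is a measurable $\theta:A\to(0,a]$ with $\nu(\theta\le s)=s$ for $0\le s\le a$. Put $M=1+\ln(na)$. Define $\gamma=M^{-1}\min(1/\theta,n)$ on $A$, and $\gamma=0$ elsewhere. Then, for all $t>0$,
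$$\mathsf E\gamma=1,\qquad0\le\gamma\le\frac nM,\qquad t\,\nu(\gamma>t)\le\frac1M,\qquad\mathsf P\Big(\sum_{k=1}^n\gamma(X_k)=0\Big)\ge\frac14.\tag{20}$$
Both $n$ and $M$ tend to infinity as $\varepsilon\to0$.

**6. Construction of $f$.** We may assume that $n^{-1}\sum_{k\le n}F(X_k)\overset{\mathsf P}\to\mathsf EF$ for every bounded $F\ge0$, since otherwise such an $F$ is the required function.

Put $n_0=1$ and $F_0=0$. Inductively choose $(\gamma_j,n_j,M_j)$ satisfying (20), and set $F_j=F_{j-1}+\gamma_j$. As $F_{j-1}$ is bounded and has mean $j-1$, we can require
$$n_j>n_{j-1},\qquad M_j\ge4^{j+3}n_{j-1},\qquad\sup F_{j-1}\le n_j/2,$$
and
$$\mathsf P\Big(\frac1{n_j}\sum_{k\le n_j}F_{j-1}(X_k)>j-\frac34\Big)\le\frac1{16}.\tag{21}$$

Let $f=\sum_i\gamma_i$ and $R_j=\sum_{i>j}\gamma_i$. For every $t>0$,
$$t\,\nu(R_j>t)\le\sum_{i>j}t\,\nu(\gamma_i>2^{-i}t)\le\sum_{i>j}\frac{2^i}{M_i}\le\frac{2^{-j-6}}{n_j}.\tag{22}$$
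Each $F_j$ is bounded, so $t\nu(f>t)\to0$. In particular, $f$ is finite a.e., and we set it to zero elsewhere.

By (22) with $t=\frac14$, the probability that $R_j(X_k)>\frac14$ for some $1\le k\le n_j$ is at most $\frac1{16}$. Together with (20) and (21), this gives
$$\mathsf P\Big(\frac{S_{n_j}}{n_j}\le j-\frac12\Big)\ge\frac14-\frac1{16}-\frac1{16}=\frac18.$$
On the other hand, $F_j\le f\wedge n_j$ a.e., so
$$\mu_{n_j}=\mathsf E(f\wedge n_j)-n_j\nu(f>n_j)\ge j-o(1).$$
Hence $S_n/n-\mu_n$ does not tend to zero in probability. QED

**Proof of Corollary 2.** If $g(x,y)=f(y)+u(y)-u(x)$ satisfies (9), then by reversibility so does $g(x,y)+g(y,x)=f(x)+f(y)$. Conversely, the choice $u=-f/2$ gives $g(x,y)=(f(x)+f(y))/2$. Both directions now follow from Theorem 3. QED

## References

1. A. T. Akhmyarova, A. Yu. Veretennikov, On the law of large numbers for nonidentically distributed weakly dependent summands, *Teor. Veroyatn. Primen.* 70:2 (2025), 211–227; arXiv:2405.17850.
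2. D. F. Andrews et al., *Robust Estimates of Location*, Princeton University Press, 1972.
3. I. Berkes, I. Karatzas, W. Schachermayer, Necessary and sufficient conditions for the lacunary/hereditary laws of large numbers, arXiv:2602.23124.
4. M. Bridson, A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, 1999.
5. A. Brown, J. S. Rosenthal, Q. Zhou, Markov chain CLTs: resolving open problems, arXiv:2609.07819.
6. D. Dolgopyat, O. Sarig, *Local Limit Theorems for Inhomogeneous Markov Chains*, Springer, 2023; arXiv:2109.05560.
7. B. V. Gnedenko, A. N. Kolmogorov, *Limit Distributions for Sums of Independent Random Variables*, Addison-Wesley, 1954.
8. M. I. Gordin, The central limit theorem for stationary processes, *Soviet Math. Dokl.* 10 (1969), 1174–1176.
9. S. Gouëzel, Characterization of weak convergence of Birkhoff sums for Gibbs–Markov maps, *Israel J. Math.* 180 (2010), 1–41.
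10. P. Hall, C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.
11. M. Jara, T. Komorowski, S. Olla, Limit theorems for additive functionals of a Markov chain, *Ann. Appl. Probab.* 19 (2009), 2270–2300.
12. A. N. Kolmogorov, Über die Summen durch den Zufall bestimmter unabhängiger Größen, *Math. Ann.* 99 (1928), 309–319; remarks, ibid. 102, 484–488.
13. A. N. Kolmogorov, Sur la loi des grands nombres, *Atti Accad. Naz. Lincei Rend.* 9 (1929), 470–474.
14. A. Lau, K. Yano, The law of large numbers for time-inhomogeneous Markov chains under general conditions, arXiv:2603.17422.
15. G. F. Lawler, A. D. Sokal, Bounds on the $L^2$ spectrum for Markov chains and Markov processes, *Trans. Amer. Math. Soc.* 309 (1988), 557–580.
16. A. A. Markov, Extension of the law of large numbers to quantities depending on each other (Russian), *Izv. Fiz.-Mat. Obshch. Kazan. Univ.* (2) 15 (1906), 135–156.
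17. M. Peligrad, Central limit theorem for triangular arrays of non-homogeneous Markov chains, *Probab. Theory Related Fields* 154 (2012), 409–428.
18. S. Sethuraman, S. R. S. Varadhan, A martingale proof of Dobrushin's theorem for non-homogeneous Markov chains, *Electron. J. Probab.* 10 (2005), 1221–1235.
19. K.-T. Sturm, Nonlinear martingale theory for processes with values in metric spaces of nonpositive curvature, *Ann. Probab.* 30 (2002), 1195–1222.
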